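\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\def\H{\mathcal{H}}
\def\X{\mathcal{X}}
\def\S{\mathfrak{S}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\e}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Two-sided bounds on the Holevo quantity from the Jordan decomposition, optimal for equidistant ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shirokov bounded the Holevo quantity of an ensemble $\mu$ by using two ensembles $\mu_\pm$, built from the positive and negative parts of the deviations from the average state. His remainder term is a mean binary entropy. We prove that this term can be replaced by one that is linear in the mean distance $\e_{av}$ to the average state. The ratio of the old bound to the new one can be arbitrarily large. We also find the optimal lower bound in terms of $\e_{av}$, $\chi(\mu_+)$ and $\chi(\mu_-)$. Both bounds hold for discrete and continuous ensembles with $\e_{av}>0$ and $\chi(\mu_+)<+\infty$.

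For ensembles whose states are equidistant from the average state, we determine, up to closure and with no restriction on the dimension, the joint range of $\e_{av}$, $\chi(\mu_+)$, $\chi(\mu_-)$ and $\chi(\mu)$.
\end{abstract}

\section{Introduction and preliminaries}

No measurement extracts more information about the label $i$ of an ensemble $\mu=\{p_i,\rho_i\}_{i\in I}$ of quantum states than the Holevo quantity \cite{H-73,H-SCI}
$$
\chi(\mu)\doteq\sum_{i\in I}p_iD(\rho_i\|\bar\rho),\qquad \bar\rho=\sum_{i\in I}p_i\rho_i .
$$
Several estimates relate this quantity to trace distances. Audenaert's bound \cite{Aud} and the reverse Pinsker inequalities of Hirche and Tomamichel \cite{HT} are linear in the distance, with coefficients that depend on the entropy of $\{p_i\}$ or on max-relative entropies.

A different approach was introduced by Shirokov in \cite{HUB}. The positive and negative parts of the operators $\rho_i-\bar\rho$ define two ensembles $\mu_\pm$, whose Holevo quantities we denote by $\chi_\pm$. By using the fundamental entropic inequality of Audenaert, Bergh, Datta, Jabbour, Capel and Gondolf \cite{FEI}, he showed in \cite[Theorems 1 and 2]{Sh} that
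\begin{equation}\label{old}
\chi(\mu)\le\e_{av}(\chi_+-\chi_-)+\bar h(\mu)
\end{equation}
when $\bar\rho$ has finite entropy. Here $\e_{av}$ and $\bar h(\mu)$ are the mean values of $\e_i=\frac12\|\rho_i-\bar\rho\|_1$ and of the binary entropy $h(\e_i)$. This is the strongest earlier inequality of this type that we know of. It is an equality for some ensembles. However, its last term does not scale with the first: if all the differences $\rho_i-\bar\rho$ are multiplied by a small $t$, the first term is of order $t$ and the last is of order $t\log(1/t)$.

In Section 2 we show that every discrete or continuous ensemble with $\e_{av}>0$ and $\chi_+<+\infty$ satisfies
\begin{equation}\label{new}
D_2(\beta-\e_{av}\|\beta)\le\chi(\mu)\le\e_{av}(\chi_+-\chi_-)+\min\Big\{\bar h(\mu),\;\e_{av}\frac{h(b)}{b}\Big\}.
\end{equation}
Here $D_2$ is the binary relative entropy, $\beta=1/(1+e^{\chi_--\chi_+})$ and $b=e^{-\chi_--K}$, where $K\ge0$ measures the spread of the distances $\e_i$. The lower bound is the best possible in terms of $\e_{av}$ and $\chi_\pm$. So is the upper bound among ensembles in which all the $\e_i$ are equal. For unequal distances we do not determine the optimal upper bound.

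In Section 3 we deduce an improvement of (\ref{old}), in its form with $h(\e_{av})$, that involves only $\e_{av}$ and $\chi_\pm$. It halves the term $\e_{av}\log(1/\e_{av})$ in the bound for $m$ states given in \cite{Sh}, and the factor $1/2$ is optimal. We also prove that $\chi(\mu)\le\frac{d\log d}{d-1}\sup_i\e_i$ in dimension $d$, with the best constant.\medskip

Throughout, $\H$ is a separable Hilbert space, $\S(\H)$ is its set of states, and logarithms are natural. We put $\eta(x)=-x\log x$, $h(x)=\eta(x)+\eta(1-x)$ and
$$
D_2(x\|y)=x\log\frac xy+(1-x)\log\frac{1-x}{1-y}.
$$
The mean $\sum_ip_iY_i$ of a family of numbers or operators is written $\av{Y_i}$.

We extend the relative entropy to positive trace-class operators by $D(x\rho\|y\sigma)=xD(\rho\|\sigma)+x\log(x/y)$ and $D(0\|\cdot)=0$. Thus $D(X\|Y)=\Tr X(\log X-\log Y)$ for matrices. This function is jointly convex, lower semicontinuous and nonincreasing under channels, and $D(X\|Y)\le0$ if $X\le Y$ \cite{H-SCI,OP}. For a family $\{Y_i\}$ of positive operators with bounded traces let
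$$
C(\{Y_i\})\doteq\av{D(Y_i\|\bar Y)},\qquad \bar Y=\av{Y_i}.
$$
Donald's identity \cite{Don,OP} states that, for any nonzero positive trace-class $Z$,
\begin{equation}\label{don}
\av{D(Y_i\|Z)}=C(\{Y_i\})+D(\bar Y\|Z),
\end{equation}
where both sides may be $+\infty$. For two operators it takes the form
\begin{equation}\label{don2}
D(X+Y\|Z)=D(X\|Z)+D(Y\|Z)+J(X,Y),
\end{equation}
where $J(X,Y)\doteq-D(X\|X+Y)-D(Y\|X+Y)$.

The function $J$ is nonnegative, vanishes if $XY=0$, and does not decrease under channels. In particular $J(X,Y)\le(x+y)h(x/(x+y))$, where $x=\Tr X$ and $y=\Tr Y$. It is also continuous in the trace norm. Indeed, (\ref{don2}) gives $J(X+Z,Y)-J(X,Y)=J(X+Y,Z)-J(X,Z)$, which tends to zero with $\Tr Z$, uniformly for bounded $X$ and $Y$. It remains to use $X+[X'-X]_+=X'+[X'-X]_-$ and the symmetry of $J$. We will also use the standard fact that the positive and negative parts $[X]_\pm$ of a Hermitian trace-class operator are trace-norm continuous in $X$.

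\section{The main inequalities}

\subsection{Discrete ensembles}

Consider a finite or countable ensemble $\mu=\{p_i,\rho_i\}_{i\in I}$ with all $p_i>0$. Following \cite{HUB,Sh}, define
\begin{itemize}
\item $\Delta_i=\rho_i-\bar\rho$, $A_i=[\Delta_i]_+$ and $B_i=[\Delta_i]_-$;
\item $\e_i=\Tr A_i=\Tr B_i$, $\e_{av}=\av{\e_i}$ and $\bar h(\mu)=\av{h(\e_i)}$;
\item $\mu_\pm=\{q_i,\tau_i^\pm\}$, where $q_i=p_i\e_i/\e_{av}$, $\tau^+_i=A_i/\e_i$ and $\tau_i^-=B_i/\e_i$ (any fixed state if $\e_i=0$).
\end{itemize}
Since $\av{\Delta_i}=0$, the ensembles $\mu_\pm$ have a common average state $\omega$. We need one more characteristic, the relative entropy of $\{q_i\}$ with respect to $\{p_i\}$:
$$
K\doteq\sum_{i\in I}q_i\log\frac{\e_i}{\e_{av}},\qquad 0\le K\le\log\frac1{\e_{av}} .
$$
It vanishes exactly when all the $\e_i$ are equal. We call such ensembles \emph{equidistant}. Every uniformly weighted orbit of a state under a finite group of unitaries is an example. With $\chi_\pm=\chi(\mu_\pm)$, the definitions give
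\begin{equation}\label{CAB}
C(\{A_i\})=\e_{av}(\chi_++K),\qquad C(\{B_i\})=\e_{av}(\chi_-+K).
\end{equation}
When $\chi_\pm$ are finite we put
\begin{equation}\label{bb}
b\doteq e^{-\chi_--K},\qquad \beta\doteq\frac{e^{-\chi_-}}{e^{-\chi_+}+e^{-\chi_-}} .
\end{equation}

\begin{theorem}\label{main}
Let $\mu$ be a discrete ensemble of states in $\S(\H)$ with $\e_{av}>0$ and $\chi_+<+\infty$. Then $\chi(\mu)$ and $\chi_-$ are finite, and
\begin{equation}\label{up}
\chi(\mu)\le\e_{av}(\chi_+-\chi_-)+\min\Big\{\bar h(\mu),\;\e_{av}\frac{h(b)}{b}\Big\}.
\end{equation}
Moreover,
\begin{equation}\label{adm}
e^{-\chi_+}+e^{-\chi_-}\le1,\qquad \e_{av}\le\beta,
\end{equation}
and
\begin{equation}\label{low}
\chi(\mu)\ge D_2(\beta-\e_{av}\|\beta).
\end{equation}

Conversely, let real numbers $\e_{av}>0$, $\chi_+$, $\chi_-$ satisfy (\ref{adm}). Then (\ref{up}) and (\ref{low}), with $K=0$ and $\bar h(\mu)=h(\e_{av})$, define a nonempty interval. For each $\chi$ in it, $(\e_{av},\chi_+,\chi_-,\chi)$ is a limit of the corresponding quadruples of finite equidistant ensembles in finite-dimensional spaces.
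\end{theorem}

\textbf{Note 1.} No assumption is made on the entropy of $\bar\rho$. The condition $\chi_+<+\infty$ is necessary for the right side of (\ref{old}) to be finite. The new part of (\ref{up}) is equivalent to
\begin{equation}\label{up2}
\chi(\mu)\le\e_{av}\Big(\chi_++K+\frac{\eta(1-b)}{b}\Big),
\end{equation}
and $\eta(1-b)/b\le1$. So $\chi(\mu)\le\e_{av}(\chi_++1)$ for every equidistant ensemble.\smallskip

\textbf{Note 2.} The function $h(x)/x$ is strictly decreasing. Hence, for equidistant ensembles, (\ref{up}) is strictly stronger than (\ref{old}) exactly when $\chi_-<\log(1/\e_{av})$. By the converse part of the theorem, no improvement in terms of $\e_{av}$ and $\chi_\pm$ exists in the remaining range. If the states commute, then $B_i\le\bar\rho$, and (\ref{don}) with $Z=\bar\rho$ shows that $\chi_-+K\le\log(1/\e_{av})$ always holds.\medskip

The proof uses a finite-dimensional approximation and two lemmas. Let $P_n$ project onto the span of the first $n$ vectors of an eigenbasis $\{e_k\}$ of $\bar\rho$ in its support (all of them if there are fewer than $n$). Consider the channel
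$$
\Lambda_n(X)=P_nXP_n+\Tr[(I-P_n)X]\,|e_1\rangle\langle e_1|
$$
and the ensemble $\mu^n=\{p_i,\Lambda_n(\rho_i)\}$, whose average state is invertible on $P_n\H$. Each $\rho_i$ is supported in the support of $\bar\rho$, so $\Lambda_n(\rho_i)\to\rho_i$. Monotonicity, lower semicontinuity and Fatou's lemma then give
\begin{equation}\label{appr}
\lim_{n\to\infty}\chi(\mu^n)=\chi(\mu).
\end{equation}

The first lemma is the source of the linear bound. It combines operator monotonicity of the logarithm with data processing, as does the argument of Berta, Costa Rico, Kossmann, Lami and Zeiss for the conditional entropy \cite{CE}. Here these tools are applied at every point of the segments joining $\bar\rho$ to the states $\rho_i$.

\begin{lemma}\label{key}
Let $f$ be an integrable function on $(0,1)$. Suppose that for each $s\in(0,1)$ there is a family $\{Y_i\}$ of positive operators with bounded traces such that $Y_i\ge\Delta_i$ for all $i$ and
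$$
C(\{Y_i\})-\av{\Tr Y_i}\log s\le f(s).
$$
Then $\chi(\mu)\le\int_0^1f(s)\,ds$.
\end{lemma}

\emph{Proof.} The hypothesis passes from $\mu$ to $\mu^n$, with the operators $\Lambda_n(Y_i)$. By (\ref{appr}) we may therefore assume that $\dim\H<+\infty$ and that $\bar\rho$ is invertible. For $0<t<1$ put
$$
\rho_i(t)=\bar\rho+t\Delta_i,\qquad G_i(t)=\log\rho_i(t)-\log\bar\rho .
$$
As $\Tr\Delta_i=0$, the derivative of $D(\rho_i(t)\|\bar\rho)$ is $\Tr\Delta_iG_i(t)$. It is nonnegative, since this function of $t$ is convex and minimal at $t=0$. By Tonelli's theorem,
\begin{equation}\label{path}
\chi(\mu)=\int_0^1\av{\Tr\Delta_iG_i(t)}\,dt .
\end{equation}

Fix $t$ and take the family $\{Y_i\}$ corresponding to $s=1-t$. Since $\rho_i(t)\ge s\bar\rho$ and the logarithm is operator monotone, $G_i(t)-I\log s\ge0$. Therefore
$$
\Tr\Delta_iG_i(t)=\Tr\Delta_i\big(G_i(t)-I\log s\big)\le\Tr Y_iG_i(t)-(\Tr Y_i)\log s .
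$$
Since $\av{\rho_i(t)}=\bar\rho$, joint convexity gives
$$
C(\{Y_i\})-\av{\Tr Y_iG_i(t)}=\av{D(Y_i\|\rho_i(t))}-D(\bar Y\|\bar\rho)\ge0 .
$$
So the integrand in (\ref{path}) is at most $f(1-t)$. $\Box$\medskip

For the lower bound we use a theorem of Hein\"avaara \cite[Theorem 1.4]{Hein}, in the form quoted in \cite[Theorem 2.1]{Sch}. For any Hermitian matrices $\Delta$ and $\sigma$ there is a positive measure $\nu$ on $\mathbb R^2\setminus\{0\}$ such that
\begin{equation}\label{hein}
\Tr\hat f(x\Delta+y\sigma)=\int f(xv+yw)\,d\nu(v,w),\qquad \hat f(z)=\int_0^1\frac{1-t}{t}f(tz)\,dt,
\end{equation}
for all real $x,y$ and all measurable $f$ such that $f(0)=0$ and $f(t)/t$ is locally integrable on $\mathbb R$. For positive $X$ the next lemma is due to Schmitt \cite{Sch} and is a form of Frenkel's formula \cite{Fr}. We repeat Schmitt's argument because we also need it for indefinite $X$.

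\begin{lemma}\label{rep}
Let $\rho$ and $\sigma$ be states on a finite-dimensional space, with $\sigma$ invertible. Put $\Delta=\rho-\sigma$ and $L=\|\sigma^{-1}\|$. There is a probability measure $Q$ on $[-1,L]$ such that, for all real $x,y$ and $X=x\Delta+y\sigma$,
\begin{align*}
\Tr[X]_\pm&=\int[xu+y]_\pm\,dQ(u),\\
\Tr X(\log|X|-\log\sigma)&=\int(xu+y)\log|xu+y|\,dQ(u).
\end{align*}
\end{lemma}

\emph{Proof.} Write $\xi=xv+yw$. Taking $f(t)=2[t]_\pm$ in (\ref{hein}) gives $\Tr[X]_\pm=2\int[\xi]_\pm d\nu$. As $-\sigma\le\Delta\le L\sigma$, it follows that $-w\le v\le Lw$, and hence $w>0$, almost everywhere. Let $Q$ be the image of the probability measure $2w\,d\nu$ under $u=v/w$. The first identity follows.

Taking $f(t)=t(2\log|t|+3)$, for which $\hat f(z)=z\log|z|$, we get
\begin{equation}\label{xlx}
\Tr X\log|X|=\int\xi\,(2\log|\xi|+3)\,d\nu .
\end{equation}
We claim that also $\Tr X\log\sigma=\int\xi\,(2\log w+3)\,d\nu$. For $X=\sigma$ this is (\ref{xlx}). For $X=\Delta$, differentiate (\ref{xlx}) in $x$ at $(x,y)=(0,1)$ and use $2\int v\,d\nu=\Tr\Delta=0$. Differentiation under the integral is allowed because $|v|\le Lw$ and $w(1+|\log w|)$ is integrable by (\ref{hein}). The claim follows by linearity. Subtracting it from (\ref{xlx}) gives the second identity. $\Box$\medskip

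\emph{Proof of Theorem \ref{main}.} We write $\e$ for $\e_{av}$.\smallskip

\emph{Step 1: finiteness and the term $\bar h(\mu)$.} This step is the argument of \cite{FEI,Sh}, written with relative entropies so that no entropy needs to be finite. Put $F_i=J(\bar\rho,A_i)-J(\rho_i,B_i)$. Since $\rho_i+B_i=\bar\rho+A_i$, identity (\ref{don2}) gives
$$
D(\rho_i\|Z)+D(B_i\|Z)=D(\bar\rho\|Z)+D(A_i\|Z)+F_i .
$$
Take $Z=\bar\rho+\e\omega$, average over $i$, and apply (\ref{don}) and (\ref{CAB}). The terms $D(\bar\rho\|Z)$, $D(\e\omega\|Z)$ and $\e K$ are finite and cancel. We obtain
\begin{equation}\label{id}
\chi(\mu)+\e\chi_-=\e\chi_++\av{F_i}.
\end{equation}

Let $P_i^+$ and $P_i^-$ be the support projectors of $A_i$ and $B_i$. If $\e_i>0$, put $c_i=\Tr P_i^+\rho_i=\Tr P_i^+\bar\rho+\e_i\le1$. The measurement $\{P_i^+,I-P_i^+\}$ and the concavity of $h$ give
$$
0\le J(\bar\rho,A_i)\le c_ih(\e_i/c_i)\le h(\e_i).
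$$
In the same way $0\le J(\rho_i,B_i)\le h(\e_i)$. Thus $|F_i|\le h(\e_i)$ for all $i$. By (\ref{id}), $\chi(\mu)$ and $\chi_-$ are finite and
\begin{equation}\label{two}
|\chi(\mu)-\e(\chi_+-\chi_-)|\le\bar h(\mu).
\end{equation}

\emph{Step 2: the linear term.} Let $Y_i=A_i+\theta B_i$ with $\theta>0$. Then $Y_i\ge0$, $Y_i\ge\Delta_i$ and $\bar Y=(1+\theta)\e\omega$. As $A_iB_i=0$, identity (\ref{don2}) gives $D(Y_i\|\bar Y)=D(A_i\|\bar Y)+D(\theta B_i\|\bar Y)$. By (\ref{CAB}) and (\ref{bb}),
\begin{equation}\label{CY}
C(\{Y_i\})-\av{\Tr Y_i}\log s=\e\Big[\chi_++K-\log\big((1+\theta)s\big)+\theta\log\frac{\theta}{(1+\theta)bs}\Big].
\end{equation}
For $s\in(0,1)$ choose $\theta=bs/(1-bs)$. The last term vanishes, and the right side becomes
$$
f(s)=\e\Big[\chi_++K+\log\frac{1-bs}{s}\Big].
$$
Since $\int_0^1\log\frac{1-bs}{s}\,ds=\eta(1-b)/b$, Lemma \ref{key} yields (\ref{up2}). Together with (\ref{two}) and the identity $h(b)/b=\chi_-+K+\eta(1-b)/b$, this proves (\ref{up}).\smallskip

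\emph{Step 3: relations (\ref{adm}) and (\ref{low}).} If $q_i>0$, monotonicity gives $D(\tau_i^\pm\|\omega)\ge-\log\Tr P_i^\pm\omega$. By Jensen's inequality, $e^{-\chi_\pm}\le\sum_iq_i\Tr P_i^\pm\omega$. As $P_i^++P_i^-\le I$, the first relation in (\ref{adm}) follows.

Assume now that $\dim\H<+\infty$ and that $\bar\rho$ is invertible. Let $Q_i$ be the measure of Lemma \ref{rep} for the pair $(\rho_i,\bar\rho)$, and let $Q=\av{Q_i}$. By (\ref{don}) and (\ref{CAB}), the mean of
$$
\Tr\Delta_i(\log|\Delta_i|-\log\bar\rho)=D(A_i\|\bar\rho)-D(B_i\|\bar\rho)
$$
is $\e(\chi_+-\chi_-)$. So the lemma, with $X=\Delta_i$ and with $X=\rho_i$, gives
\begin{gather*}
\int[u]_\pm\,dQ=\e,\qquad \int u\log|u|\,dQ=\e(\chi_+-\chi_-),\\
\int(1+u)\log(1+u)\,dQ=\chi(\mu).
\end{gather*}
Introduce the probability measures $dQ_\pm=\e^{-1}[u]_\pm dQ$ and the geometric means $g_\pm=\exp\int\log|u|\,dQ_\pm$. Then $0<g_-\le1$ and $g_+/g_-=e^{\chi_+-\chi_-}=\beta/(1-\beta)$. By Jensen's inequality,
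$$
\frac1{(1-\beta)g_+}=\frac1{\beta g_-}=\frac1{g_+}+\frac1{g_-}\le\int\frac{dQ_++dQ_-}{|u|}\le\frac1\e .
$$
Hence $g_+\ge\e/(1-\beta)$ and $g_-\ge\e/\beta$. In particular $\e\le\beta$.

We have $(1+u)\log(1+u)=u+u\int_0^1\log(1+tu)\,dt$. For $0<t<1$, the functions $\log(1+te^r)$ on $\mathbb R$ and $-\log(1-te^r)$ on $(-\infty,0]$ are convex and increasing in $r$. Therefore
\begin{align*}
\chi(\mu)&=\e\int_0^1\Big[\int\log(1+t|u|)\,dQ_+-\int\log(1-t|u|)\,dQ_-\Big]dt\\
&\ge\e\int_0^1\log\frac{1+tg_+}{1-tg_-}\,dt\\
&\ge\e\int_0^1\log\frac{1+t\e/(1-\beta)}{1-t\e/\beta}\,dt=D_2(\beta-\e\|\beta).
\end{align*}

In the general case we apply this to the ensembles $\mu^n$. By the continuity of $J$ and of $X\mapsto[X]_\pm$ and by dominated convergence, their values of $\e_{av}$ and $\av{F_i}$ tend to those of $\mu$. By (\ref{appr}) and (\ref{id}), the same is true of $\chi_+-\chi_-$, and hence of $\beta\in(0,1)$. So the inequalities $\e\le\beta$ and (\ref{low}) pass to the limit.\smallskip

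\emph{Step 4: the converse.} To a finite equidistant ensemble in a finite-dimensional space assign the vector
$$
V(\mu)=\big(\e_{av},C(\{A_i\}),C(\{B_i\}),\chi(\mu)\big)=(\e_{av},\e_{av}\chi_+,\e_{av}\chi_-,\chi(\mu)),
$$
with $V=0$ for a one-state ensemble. Let $\mathcal V$ be the closure of the set of these vectors. For two such ensembles $\mu,\mu'$ and $\lambda\in[0,1]$, the ensemble $\{p_ip'_j,\,\lambda\rho_i\oplus(1-\lambda)\rho'_j\}$ is equidistant and has the vector $\lambda V(\mu)+(1-\lambda)V(\mu')$. So $\mathcal V$ is convex.

Call $R$ a \emph{recession direction} if $V+sR\in\mathcal V$ for all $V\in\mathcal V$ and $s\ge0$. If $V_n\in\mathcal V$, $\lambda_n\to+\infty$ and $V_n/\lambda_n\to R$, then $R$ is a recession direction, because $V+sR$ is the limit of $(1-s/\lambda_n)V+(s/\lambda_n)V_n$. We use two families of ensembles, which are variants of Examples 2 and 5 in \cite{HUB}.

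First, let $\gamma=k/n\in(0,1)$ and $0<\delta\le\gamma$. Let $\Pi_1,\dots,\Pi_n$ be the cyclic shifts of a diagonal projector of rank $k$ in $\mathbb C^n$. The equiprobable states
$$
\rho_i=(\gamma-\delta)\frac{\Pi_i}{k}+(1-\gamma+\delta)\frac{I-\Pi_i}{n-k}
$$
have $\bar\rho=\omega=I/n$, $\e_i=\delta$, $\tau_i^-=\Pi_i/k$ and $\tau_i^+=(I-\Pi_i)/(n-k)$. Hence
$$
W(\delta,\gamma)\doteq\big(\delta,\,-\delta\log(1-\gamma),\,-\delta\log\gamma,\,D_2(\gamma-\delta\|\gamma)\big)\in\mathcal V .
$$
By continuity this holds for all real $0<\delta\le\gamma<1$. Dividing $W(\gamma,\gamma)$ by $-\log(1-\gamma)$ and letting $\gamma\to1$ shows that $R_1=(0,1,0,1)$ is a recession direction.

Second, let $n\ge3$ and $t=1/\log n$. Take the $2n$ equiprobable pure states with the vectors $\sqrt{1-t}\,|0\rangle\pm\sqrt t\,|j\rangle$, $1\le j\le n$. Their average state is diagonal, and $\chi(\mu)=h(t)+1$. The deviation of such a state from the average acts on the span of $|0\rangle$ and $|j\rangle$ as
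$$
\begin{bmatrix}0&\pm\sqrt{t(1-t)}\\ \pm\sqrt{t(1-t)}&t-t/n\end{bmatrix},
$$
and as $-t/n$ on the orthogonal complement. It has one positive eigenvalue, which is the same for all the states and is at least $\sqrt{t(1-t)}$. The corresponding eigenvector is $\sqrt{1-\kappa}\,|0\rangle\pm\sqrt\kappa\,|j\rangle$ with $\kappa\ge1/2$. So the ensemble is equidistant, $\chi_+=h(\kappa)+\kappa\log n$, and
$$
\e_{av}\chi_+\ge\tfrac12\sqrt{\log n-1}\to+\infty .
$$
Since $\chi(\mu)$ stays bounded, so does $\e_{av}(\chi_+-\chi_-)$, by (\ref{two}). Thus $R_2=(0,1,1,0)$ is a recession direction.

Now let $\e>0$ and $\chi_\pm$ satisfy (\ref{adm}). The number $s=-\log(e^{-\chi_+}+e^{-\chi_-})$ is nonnegative, so $\mathcal V$ contains
$$
W(\e,\beta)+\e sR_2=\big(\e,\,\e\chi_+,\,\e\chi_-,\,D_2(\beta-\e\|\beta)\big).
$$
Next put $c=\max\{\e,e^{-\chi_-}\}$. By (\ref{adm}) we have $c\le\beta$. Hence both $s_1=\chi_+-\chi_--\log\frac c{1-c}$ and $s_2=\chi_-+\log c$ are nonnegative. As $0\in\mathcal V$ and $\e\le c$, the set $\mathcal V$ contains
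$$
\frac\e c\,W(c,c)+\e s_1R_1+\e s_2R_2=\Big(\e,\,\e\chi_+,\,\e\chi_-,\,\e(\chi_+-\chi_-)+\e\frac{h(c)}c\Big).
$$
Since $h(x)/x$ decreases, the last coordinate is the right side of (\ref{up}) with $K=0$ and $\bar h(\mu)=h(\e)$. It is at least $D_2(\beta-\e\|\beta)$, because (\ref{low}) is preserved under limits. So the interval is nonempty, and $\mathcal V$ contains the points corresponding to both of its ends. Convexity completes the proof. $\Box$\medskip

\textbf{Example 1.} Replace each state $\rho_i$ by $t\rho_i+(1-t)\sigma$, where $\sigma$ is a fixed state and $0<t\le1$. This multiplies every $\e_i$ by $t$ and leaves $\mu_\pm$, $K$ and $b$ unchanged. So, for every ensemble covered by Theorem \ref{main}, the ratio of the bound (\ref{old}) to the bound (\ref{up}) tends to infinity as $t\to0$.

Suppose in particular that the $\rho_i$ are pure and that $\bar\rho$ is maximally mixed on a subspace of dimension $d\ge2$. For the new ensemble $\mu(t)$ we have $K=0$, $\chi_+=\log d$, $b=\beta=1-1/d$ and $\e_{av}=t\beta$. The theorem gives
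$$
D_2\big((1-t)\beta\,\|\,\beta\big)\le\chi(\mu(t))\le t\log d .
$$
The left inequality is an equality for $\sigma=\bar\rho$ (depolarizing noise). The right one is an equality for $\sigma$ orthogonal to $\bar\rho$ (erasure). For the three qubit states of \cite[Example 2]{Sh} and $t=0.1$, our upper bound is $0.1\log2\approx0.069$, while (\ref{old}) gives $h(0.05)\approx0.199$.

\subsection{Continuous ensembles}

Let $\mu=\{\pi,\rho_x\}_{x\in\X}$ consist of a probability measure $\pi$ on a measurable space $\X$ and a measurable map $x\mapsto\rho_x\in\S(\H)$. We keep the definitions of Section 2.1, with $\av{\cdot}$ now denoting the integral with respect to $\pi$. Thus $\chi(\mu)=\av{D(\rho_x\|\bar\rho)}$, the ensembles $\mu_\pm$ carry the measure $(\e_x/\e_{av})\,\pi(dx)$, and
$$
K=\int_\X\frac{\e_x}{\e_{av}}\log\frac{\e_x}{\e_{av}}\,\pi(dx).
$$

\begin{theorem}\label{cont}
Let $\mu=\{\pi,\rho_x\}_{x\in\X}$ satisfy $\e_{av}>0$ and $\chi_+<+\infty$. Then $\chi(\mu)$ and $\chi_-$ are finite, and (\ref{up}), (\ref{adm}) and (\ref{low}) hold.
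\end{theorem}

\textbf{Note 3.} In contrast to \cite[Theorem 2]{Sh}, the map $x\mapsto\rho_x$ need not be continuous.\smallskip

\emph{Proof.} We check the properties of the mean that were used in Section 2.1. The operators $A_x$ and $B_x$ are continuous functions of $\rho_x$, so they are measurable. Donald's identity (\ref{don}) holds for continuous ensembles \cite{HSh}. Joint convexity holds in integral form, by Jensen's inequality for lower semicontinuous convex functions. Almost all $\rho_x$ are supported in the support of $\bar\rho$, which is enough for (\ref{appr}) and for the limit in Step 3.

Finally, the measures $Q_x$ in Step 3 live on a common compact interval and are determined by the functions $y\mapsto\Tr[\Delta_x+y\bar\rho]_+$. So they depend weakly continuously on $\rho_x$, and the mixture $\av{Q_x}$ is well defined. With these facts, the proof of Lemma \ref{key} (for measurable families) and Steps 1--3 apply without change. $\Box$

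\section{Applications}

The ensembles in this section may be discrete or continuous, and we assume that $\e_{av}>0$.

\subsection{Upper bounds depending on the distances only through $\e_{av}$}

The two terms of the minimum in (\ref{up}) depend on $K$ in opposite ways. This lets us eliminate $K$ and strengthen the version of (\ref{old}) with $h(\e_{av})$ in place of $\bar h(\mu)$, which is also part of \cite[Theorem 1]{Sh}.

\begin{proposition}\label{half}
If $\chi_+<+\infty$, then
\begin{equation}\label{half+}
\chi(\mu)\le\e_{av}(\chi_+-\chi_-)+h(\e_{av})-\frac{\e_{av}}2\Big[\log\frac1{\e_{av}}-\chi_-\Big]_+ .
\end{equation}
The factor $1/2$ cannot be replaced by a larger constant.
\end{proposition}

\emph{Proof.} Write $\e=\e_{av}$ and $\ell=\log(1/\e)-\chi_-$. We have $\av{\eta(\e_i)}=\eta(\e)-\e K$ and, by concavity, $\av{\eta(1-\e_i)}\le\eta(1-\e)$. So $\bar h(\mu)\le h(\e)-\e K$, which settles the case $K\ge[\ell]_+/2$.

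Otherwise $0\le K<\ell/2$, and $b=\e e^{\ell-K}>\e$. As $\eta(1-x)/x$ is decreasing,
$$
\e\,\frac{h(b)}b\le\e(\chi_-+K)+\eta(1-\e)=h(\e)-\e(\ell-K)\le h(\e)-\frac{\e\ell}2,
$$
and (\ref{half+}) again follows from (\ref{up}).

For the last claim, take two orthogonal pure states with probabilities $p$ and $1-p$. Then $\e=2p(1-p)$, $\chi_\pm=\log2$, and $\chi(\mu)=h(p)\sim\frac12\e\log(1/\e)$ as $p\to0$. With a factor $a>1/2$ the right side of (\ref{half+}) would be $(1-a+o(1))\,\e\log(1/\e)$, which is too small. $\Box$

\begin{corollary}\label{cor}
Let $2\le n<+\infty$. If $\mu$ consists of at most $n$ states, or if $\dim\H\le n$, then
\begin{equation}\label{cor+}
\chi(\mu)\le\frac{\e_{av}}2\log\frac{n(n-1)}{\e_{av}}+\eta(1-\e_{av}).
\end{equation}
Equality holds for $n$ equiprobable orthogonal pure states.
\end{corollary}

\emph{Proof.} In both cases $\chi_+\le\log n$, so $\chi_-\ge\log\frac n{n-1}$ by (\ref{adm}). Inequality (\ref{half+}) implies
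$$
\chi(\mu)\le\e_{av}\big(\chi_+-\tfrac12\chi_-\big)+\tfrac12\eta(\e_{av})+\eta(1-\e_{av}),
$$
and (\ref{cor+}) follows. For the orthogonal ensemble, $\e_{av}=1-1/n$ and both sides equal $\log n$. $\Box$\medskip

The bound (\ref{cor+}) is smaller than the bound $\e_{av}\log n+h(\e_{av})$ of \cite[Corollary 1]{Sh} by $\frac{\e_{av}}2\log\frac n{(n-1)\e_{av}}>0$. The two-state ensembles above show that its leading term as $\e_{av}\to0$ is optimal for each $n$.

\subsection{A linear upper bound depending on the dimension}

The same two-state ensembles rule out any bound of the form $\chi(\mu)\le c(d)\,\e_{av}$ in dimension $d\ge2$. A linear bound does hold for the largest distance.

\begin{proposition}\label{lin}
If $2\le d=\dim\H<+\infty$ and $r=\sup_i\e_i$, then
\begin{equation}\label{lin+}
\chi(\mu)\le\frac{d\log d}{d-1}\,r .
\end{equation}
Equality holds for every ensemble of pure states with the average state $I/d$.
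\end{proposition}

\textbf{Note 4.} For $r\le1-1/d$, the Audenaert--Fannes inequality \cite{AF} gives $\chi(\mu)\le r\log(d-1)+h(r)$. The right side of (\ref{lin+}) is the chord of this strictly concave function on $[0,1-1/d]$, so it is strictly smaller inside the interval.\smallskip

\emph{Proof.} For $\theta>0$ let $\lambda=\theta/(1+\theta)$ and
$$
Y_i=r(1+\theta)\sigma_i,\qquad \sigma_i=(1-\lambda)\tau_i^++\lambda\,\frac{I-\tau_i^+}{d-1}.
$$
Then $Y_i\ge r\tau_i^+\ge\Delta_i$. By concavity, the von Neumann entropy of $\sigma_i$ is at least its value for a pure $\tau_i^+$, namely $h(\lambda)+\lambda\log(d-1)$. Hence
$$
C(\{Y_i\})\le r(1+\theta)\big[\log d-h(\lambda)-\lambda\log(d-1)\big].
$$
It follows that $C(\{Y_i\})-\av{\Tr Y_i}\log s$ is at most the right side of (\ref{CY}) with $\e$, $\chi_++K$ and $b$ replaced by $r$, $\log d$ and $1-1/d$. Choosing $\theta$ as in Step 2 and applying Lemma \ref{key}, we obtain
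$$
\chi(\mu)\le r\Big[\log d+\frac{\eta(1/d)}{1-1/d}\Big]=\frac{d\log d}{d-1}\,r .
$$
For pure states with the average state $I/d$ we have $r=1-1/d$ and $\chi(\mu)=\log d$. $\Box$

\begin{thebibliography}{99}

\bibitem{AF} K.M.R. Audenaert, ``A sharp continuity estimate for the von Neumann entropy'', J. Phys. A 40, 8127--8136 (2007).

\bibitem{Aud} K.M.R. Audenaert, ``Quantum skew divergence'', J. Math. Phys. 55, 112202 (2014); arXiv:1304.5935.

\bibitem{FEI} K.M.R. Audenaert, B. Bergh, N. Datta, M.G. Jabbour, \'A. Capel, P. Gondolf, ``Continuity bounds for quantum entropies arising from a fundamental entropic inequality'', IEEE Trans. Inf. Theory 71, 7029--7038 (2025); arXiv:2408.15306.

\bibitem{CE} M. Berta, P. Costa Rico, G. Kossmann, L. Lami, J.A. Zeiss, ``Sharp continuity of quantum conditional entropy'', arXiv:2607.24687.

\bibitem{Don} M.J. Donald, ``Further results on the relative entropy'', Math. Proc. Cambridge Philos. Soc. 101, 363--373 (1987).

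\bibitem{Fr} P.E. Frenkel, ``Integral formula for quantum relative entropy implies data processing inequality'', Quantum 7, 1102 (2023).

\bibitem{Hein} O. Hein\"avaara, ``Tracial joint spectral measures'', Invent. Math. 239 (2025); arXiv:2310.03227.

\bibitem{HT} C. Hirche, M. Tomamichel, ``Quantum R\'enyi and $f$-divergences from integral representations'', arXiv:2306.12343.

\bibitem{H-73} A.S. Holevo, ``Bounds for the quantity of information transmitted by a quantum communication channel'', Probl. Inf. Transm. 9, 177--183 (1973).

\bibitem{H-SCI} A.S. Holevo, ``Quantum systems, channels, information. A mathematical introduction'', De Gruyter, Berlin, 2012.

\bibitem{HSh} A.S. Holevo, M.E. Shirokov, ``Continuous ensembles and the $\chi$-capacity of infinite-dimensional channels'', Theory Probab. Appl. 50, 86--98 (2005); arXiv:quant-ph/0408176.

\bibitem{OP} M. Ohya, D. Petz, ``Quantum entropy and its use'', Springer, Berlin, 1993.

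\bibitem{Sch} L. Schmitt, ``Relative entropy representations via tracial joint spectral measures'', arXiv:2609.12547.

\bibitem{HUB} M.E. Shirokov, ``Upper bounds for the Holevo quantity and their use'', Probl. Inf. Transm. 55, 201--217 (2019); arXiv:1703.05671.

\bibitem{Sh} M.E. Shirokov, ``Upper bounds on the Holevo quantity arising from the fundamental entropic inequality'', arXiv:2506.05335.

\end{thebibliography}

\end{document}
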